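\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\def\bR{\mathbb R}
\def\cB{{\cal B}}\def\cE{{\cal E}}\def\cF{{\cal F}}\def\cH{{\cal H}}
\def\cN{{\cal N}}\def\cS{{\cal S}}\def\cX{{\cal X}}\def\cY{{\cal Y}}\def\cZ{{\cal Z}}

\begin{document}

\title{Uniqueness of Optimal Sampling Points for Band-Limited Functions on an Interval, Slightly Above the Nyquist Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang proposed to choose $n$ sampling points in a reproducing kernel Hilbert space by minimizing the $L^2$ norm of the power function. The problem is not convex. We ask whether its solution is unique and whether a local search finds it. We answer both questions for functions band-limited to $[-\pi,\pi]$, sampled and reconstructed on an interval of length $L$ with the Lebesgue measure, when $n\ge L+C\log^2(L+2)$. Here $C$ is an absolute constant. The error then has exactly one critical point among configurations of distinct interior points. It is the global minimizer, and the gradient flow converges to it from every such configuration. The same holds for every finite measure with more than $n$ points in its support if $n\ge C(1+L)$, and for the Gaussian kernel and such measures if $n\ge C(1+L^2)$. For band-limited functions and $n\ge L+C\log^2(L+2)$, the points that are optimal in the maximum norm are also unique, and are characterized by equioscillation.

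\smallskip
\noindent{\bf Keywords:} optimal sampling points, band-limited functions, power function, uniqueness, gradient flow, equioscillation
\end{abstract}

\section{Introduction}

By Shannon's theorem \cite{Sh}, one sample per unit length determines a function band-limited to $[-\pi,\pi]$. An interval of length $L$ should therefore need about $L$ samples, a number we call the Nyquist count. The eigenvalues of the Karhunen-Lo\`eve transform agree with this: about $L$ of them are near $1$, and the rest fall off over a range of order $\log L$ \cite{LW}. Neither fact says where a finite number of samples should be taken.

Wang and Zhang \cite{WZ} posed this question in a reproducing kernel Hilbert space. For given points the best reconstruction is the minimal norm interpolant \cite{MR}, and its pointwise worst-case error is the power function. They proposed to minimize a norm of the power function, mainly the $L^2$ norm, and computed points numerically for the sinc and Gaussian kernels. In statistics the squared $L^2$ norm is the integrated mean squared error of kriging \cite{SWMW}, which is also minimized by local search \cite{GM}.

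Much is known about the size of the minimal error and about points that come close to it; see \cite{BBC,DKU,Ri}. Less is known about the minimizers. In the maximum norm they have been found for two points and the exponential kernel \cite{WZ}, and for Brownian bridge kernels \cite{Sa}. For these kernels the gaps between the points do not interact. The closest result for band-limited functions is due to Melkman \cite{Me}: the zeros of a prolate spheroidal wave function minimize the worst-case $L^2$ error over the unit ball. That criterion is the largest eigenvalue of an operator whose trace is the criterion of \cite{WZ}. For the trace we know of no uniqueness theorem for general $n$, with either the sinc or the Gaussian kernel, and of no guarantee that a computed solution is optimal. Spurious local minima do occur, both here (Example \ref{ex}) and in related sampling problems \cite{GGW}.

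We show that slight oversampling removes all of them. For the sinc kernel, the Lebesgue measure on an interval of length $L$, and $n\ge L+C\log^2(L+2)$, the $L^2$ criterion has exactly one critical configuration of $n$ distinct interior points. It is the global minimizer, and the gradient flow converges to it from every configuration of distinct interior points (Theorem \ref{main}). We obtain the same conclusion for every finite measure with more than $n$ points in its support when $n\ge C(1+L)$, and for the Gaussian kernel with such a measure when $n\ge C(1+L^2)$ (Theorem \ref{general}). For the sinc kernel and $n\ge L+C\log^2(L+2)$, we also prove uniqueness and an equioscillation characterization in the maximum norm (Theorem \ref{uniform}). The points are always taken in the interval. The constants $C$ are large and have not been optimized, so the small cases computed in \cite{WZ} are not covered, and the exact thresholds remain open.

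Our strategy is to show that every critical point is a strict local minimum. It is familiar from optimal quantization \cite{Fl} and from optimal quadrature for totally positive kernels \cite{BD}. The sinc kernel changes sign, so the positivity used there is missing. We recover it in two steps. Above the stated threshold, the critical point equations alone force the error to be small. A small error in turn makes certain reduced kernels positive, and the Hessian is then diagonally dominant.

Section 2 formulates the problem and computes the variations of the error. Section 3 gives a general criterion for uniqueness, which is verified for band-limited functions in Section 4. General measures and the Gaussian kernel are treated in Section 5, and the maximum norm in Section 6. An elementary construction is left to the appendix.

\section{Formulation}

Let $K$ be one of the kernels
$$
K(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},\qquad K(x,y)=e^{-(x-y)^2},\qquad x,y\in\bR,
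$$
and let $\mu$ be a finite positive Borel measure on an interval $\Omega=[a,b]$ of length $L>0$. By translation we assume $b=-a=L/2$. The sampling points $\cX=(x_1,\dots,x_n)$ range over
$$
\Sigma_n:=\{\cX\in\bR^n:\ a<x_1<\dots<x_n<b\}.
$$
Let $\cS_\cX$ be the span of the functions $K(x_j,\cdot)$. The power function $\phi_\cX(t)$ is the distance from $K(t,\cdot)$ to $\cS_\cX$ in the Hilbert space of $K$. The problem of \cite[Section 3]{WZ} is to minimize
$$
\cE(\cX):=\int_\Omega\phi_\cX^2(t)\,d\mu(t).
$$
We shall see that $\cE$ extends to a symmetric real analytic function on $\bR^n$, where a repeated point stands for sampling derivatives. We call $\cE$ {\it unimodal} if the following hold.
\begin{itemize}
\item[(a)] $\cE$ has exactly one critical point $\cX^*$ in $\Sigma_n$, and its Hessian there is positive definite.
\item[(b)] $\cX^*$ is the only minimizer of $\cE$ on the closure $\overline{\Sigma}_n$.
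\item[(c)] Every solution of $\dot\cX=-\nabla\cE(\cX)$ that starts in $\Sigma_n$ stays there and converges to $\cX^*$.
\end{itemize}
These properties can fail when there are too few points.

\begin{example}\label{ex}
Take the sinc kernel, the Lebesgue measure and $n=1$. With $s(t):=K(t,0)^2$ we have $\cE'(x)=s(b-x)-s(x-a)$. If $L$ is not an integer, then $\cE'(a+m)>0>\cE'(b-m)$ for $m=1,\dots,\lfloor L\rfloor$. Hence $\cE$ has at least $\lfloor L\rfloor$ local minima. For $L=5/2$ we have $\cE''(0)=-2s'(5/4)<0$. Since $\cE$ is even, its global minimizer is then not unique.
\end{example}

It is convenient to work with entire functions. For the sinc kernel let $\cH$ be the Paley-Wiener space $\cB$, and let $\gamma$ be the Lebesgue measure on $\bR$. For $f\in\cB$ and $t\in\bR$ we have the standard relations
\begin{equation}\label{pw}
|f^{(m)}(t)|\le\frac{\pi^m\|f\|}{\sqrt{2m+1}},\qquad |f(z)|\le e^{\pi|z|}\|f\|,\qquad \|f\|^2=\sum_{m\in\mathbb Z}|f(m)|^2 .
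\end{equation}
For the Gaussian kernel let $\cH$ be the Fock space $\cF$ of entire functions that are square integrable for $d\gamma=\frac2\pi e^{-2|z|^2}dA(z)$, where $dA$ is the area measure. Its kernel is $e^{2z\bar w}$, so $|f(z)|\le e^{|z|^2}\|f\|$. Since $e^{-(x-y)^2}=e^{-x^2}e^{2xy}e^{-y^2}$, the Gaussian problem for $\mu$ is the problem in $\cF$ for the measure $e^{-2t^2}d\mu(t)$. We make this replacement. In both cases the inner product is $(f,g)=\int f\bar g\,d\gamma$. Unless stated otherwise we keep only the functions that are real on $\bR$. They form a real Hilbert space with the same power functions.

Both spaces have the division property: if $f\in\cH$ vanishes at $x$, then $f/(z-x)\in\cH$. Division is bounded by the closed graph theorem. For $\cX\in\bR^n$ set
$$
\omega_\cX(z):=\prod_{j=1}^n(z-x_j),\qquad \alpha_j(z):=\frac1{z-x_j},\qquad \cN_\cX:=\{f\in\cH:\ f/\omega_\cX\mbox{ is entire}\}.
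$$
A {\it ratio} is a function $\sigma=q/\omega_\cX$, where $q$ is a real polynomial of degree at most $n$. By repeated division, multiplication by a ratio is bounded from $\cN_\cX$ to $\cH$. Thus the space $\cH^{(n)}:=\cN_\cX/\omega_\cX$ does not depend on $\cX$. Let $k_\cX$ be its reproducing kernel for the norm $\|\omega_\cX h\|$. We call $k_\cX$ the {\it reduced kernel}. Zeros can be divided out, so $k_\cX(t,t)>0$ for all real $t$. The reproducing kernel of $\cN_\cX$ is
$$
R(s,t)=R_t(s):=\omega_\cX(s)\omega_\cX(t)k_\cX(s,t).
$$
For distinct points $\cN_\cX=\cS_\cX^\perp$, and so $\phi_\cX^2(t)=R(t,t)=\|R_t\|^2$. This formula defines $\phi_\cX$ for all $\cX\in\bR^n$. More generally, for a real polynomial $\omega$ of degree $n$ near $\omega_\cX$ we put
$$
\phi_\omega(t):=\sup\{|\omega(t)h(t)|:\ h\in\cH^{(n)},\ \|\omega h\|\le1\}.
$$
Then $\phi_\omega=\phi_\cY$ whenever $\omega$ is a multiple of $\omega_\cY$.

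For a ratio $\sigma$, let $A_\sigma$ be the self-adjoint operator on $\cN_\cX$ given by $(A_\sigma f,g)=\int({\rm Re}\,\sigma)f\bar g\,d\gamma$. Note that $\|A_\sigma f\|\le\|\sigma f\|$. For a linear combination $\tau$ of products of two ratios, define
\begin{equation}\label{nu}
\nu(\tau)=\nu_\cX(\tau):=\int_\Omega\Bigl(\tau(t)\phi_\cX^2(t)-\int\tau|R_t|^2d\gamma\Bigr)d\mu(t).
\end{equation}
Here and below, removable singularities at the points $x_j$ are filled in by continuity. The number $\nu(\tau)$ is real, since $\gamma$ is invariant under conjugation, and $\nu(1)=0$.

\begin{lemma}\label{variation}
The function $\phi_\omega^2(t)$ is real analytic in the coefficients of $\omega$ near $\omega_\cX$, uniformly for $t\in\Omega$. If $\sigma$ is a ratio and $\omega=(1+\varepsilon\sigma)\omega_\cX$, then
\begin{equation}\label{expansion}
\begin{split}
\phi_\omega^2(t)={}&\phi_\cX^2(t)+2\varepsilon\bigl(\sigma(t)\phi_\cX^2(t)-(A_\sigma R_t,R_t)\bigr)\\
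&+\varepsilon^2\bigl(\|\sigma(t)R_t-2A_\sigma R_t\|^2-\|\sigma R_t\|^2\bigr)+O(\varepsilon^3).
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Define $B_\sigma$ on $\cN_\cX$ by $(B_\sigma f,g)=(\sigma f,\sigma g)$. Then $\|(1+\varepsilon\sigma)f\|^2=((I+2\varepsilon A_\sigma+\varepsilon^2B_\sigma)f,f)$. Hence
$$
\phi_\omega^2(t)=(1+\varepsilon\sigma(t))^2\bigl((I+2\varepsilon A_\sigma+\varepsilon^2B_\sigma)^{-1}R_t,R_t\bigr).
$$
The vectors $R_t/\omega_\cX(t)$ are bounded for $t\in\Omega$, so both claims follow from the Neumann series.
\end{proof}

In particular, $\cE$ is real analytic and symmetric on $\bR^n$. Since $\partial\omega_\cX/\partial x_j=-\alpha_j\omega_\cX$,
\begin{equation}\label{gradient}
\partial_j\cE(\cX)=-2\nu(\alpha_j).
\end{equation}
If $\cX\in\Sigma_n$, the ratios are spanned by $1,\alpha_1,\dots,\alpha_n$. At a critical point $\cX\in\Sigma_n$ the functional $\nu$ therefore vanishes on every ratio, and in particular
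\begin{equation}\label{critical}
\nu(\alpha_j)=0,\qquad \nu(\alpha_i\alpha_j)=0\quad(i\ne j).
\end{equation}
The Hessian $H$ at such a point is then given by
\begin{equation}\label{hessian}
\tfrac12v^THv=\int_\Omega\bigl(\|\sigma(t)R_t-2A_\sigma R_t\|^2-\|\sigma R_t\|^2\bigr)d\mu(t),\qquad \sigma=\sum_{j=1}^nv_j\alpha_j .
\end{equation}

\section{A general criterion for uniqueness}

The first two conditions below keep the points away from the ends of $\Omega$ and from each other. The third is the essential one.

\begin{thm}\label{criterion}
The function $\cE$ is unimodal if the following conditions hold.
\begin{itemize}
\item[(i)] For $\cX\in\Omega^n$ we have $\nu(\alpha_j)>0$ if $x_j=a$, and $\nu(\alpha_j)<0$ if $x_j=b$.
\item[(ii)] At every critical point in $(a,b)^n$ we have $\nu(\alpha_j^2)>0$ for all $j$.
\item[(iii)] At every critical point in $\Sigma_n$ the Hessian is positive definite.
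\end{itemize}
\end{thm}
\begin{proof}
By (\ref{gradient}) the flow is $\dot x_j=2\nu(\alpha_j)$. A trajectory that starts in $\Sigma_n$ cannot reach $x_1=a$ or $x_n=b$, by (i). It cannot reach a hyperplane $x_i=x_j$, since these are invariant by symmetry. So it stays in $\Sigma_n$ for all time. By \L ojasiewicz's theorem \cite{Lo}, a bounded trajectory of the gradient flow of a real analytic function converges to a critical point. Call this point $\cY$. By (i), $\cY\in(a,b)^n$.

Suppose that $y_j=y_{j+1}$. Along the trajectory,
$$
\dot x_{j+1}-\dot x_j=2(x_{j+1}-x_j)\,\nu_\cX(\alpha_j\alpha_{j+1}).
$$
The number $2\nu_\cX(\alpha_j\alpha_{j+1})$ is the derivative of $\int\phi_\omega^2d\mu$ at $\omega_\cX$ in the direction $\prod_{i\ne j,j+1}(z-x_i)$. By Lemma \ref{variation} it is continuous in $\cX$, and by (ii) it is positive at $\cY$. Thus the positive gap $x_{j+1}-x_j$ is eventually increasing, a contradiction. Hence $\cY\in\Sigma_n$.

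By (iii), each critical point in $\Sigma_n$ has an open basin of attraction. These basins are disjoint and cover the connected set $\Sigma_n$. So there is exactly one of them, which proves (a) and (c).

Finally, a minimizer $\cY$ on $\overline\Sigma_n$ also minimizes $\cE$ on $\Omega^n$. It lies in $(a,b)^n$ by (i), so it is critical. If $y_j=y_{j+1}$, replacing these two points by $y_j\pm\varepsilon$ multiplies $\omega_\cY$ by $1-\varepsilon^2\alpha_j^2$. This lowers $\cE$ for small $\varepsilon$, by (\ref{expansion}) and (ii). Hence $\cY\in\Sigma_n$, and (b) follows.
\end{proof}

\section{Band-limited functions}

In this section $\cH=\cB$ and $\mu$ is the Lebesgue measure on $\Omega$. We write $D:=\bR\setminus\Omega$, and $\|\cdot\|_\Omega$, $\|\cdot\|_D$ for the $L^2$ norms over $\Omega$ and $D$.

\begin{lemma}\label{boundary}
Conditions (i) and (ii) of Theorem \ref{criterion} hold for all $n$ and $L$.
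\end{lemma}
\begin{proof}
Insert $\phi_\cX^2(t)=\int R(s,t)^2ds$ in (\ref{nu}). The integral over $\Omega\times\Omega$ vanishes by symmetry, so
$$
\nu(\tau)=\int_\Omega\int_D(\tau(t)-\tau(s))R(s,t)^2\,ds\,dt .
$$
Thus $\nu(\tau)>0$ if $\tau>0$ almost everywhere on $\Omega$ and $\tau\le0$ on $D$. If $x_j=a$, take $\tau=(b-t)/(t-a)=L\alpha_j-1$. The case $x_j=b$ is symmetric. For (ii) take
$$
\tau=(t-a)(b-t)\alpha_j^2=-1+(a+b-2x_j)\alpha_j+(x_j-a)(b-x_j)\alpha_j^2,
$$
and use $\nu(1)=\nu(\alpha_j)=0$.
\end{proof}

To prove (iii), we first show that
$$
\lambda(\cX):=\sup\{\|f\|_\Omega^2:\ f\in\cN_\cX,\ \|f\|=1\}
$$
is small at {\it every} critical point. We shall compare the critical point with the following configuration, which is constructed in the appendix.

\begin{lemma}\label{comparison}
There is an absolute constant $C_0$ with the following property. For $0<\delta\le1/2$ there are $m<L+C_0\log(L+2)\log(1/\delta)$ and $\cY\in\bR^m$ such that $|g(t)|\le\delta\|g\|$ for all $g\in\cN_\cY$ and $t\in\Omega$.
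\end{lemma}

If $L\delta^2\le1/2$, these functions also satisfy
\begin{equation}\label{outside}
\|g\|^2\le2\|g\|_D^2 .
\end{equation}
We also need de Branges' formula for the kernel $R$ \cite{dB}. We recall its short proof.

\begin{lemma}\label{ranktwo}
There are $e_1,e_2\in\cN_\cX$ such that $U:=ze_1-e_2$ and $V:=ze_2+e_1$ satisfy
\begin{equation}\label{cd}
(s-t)R(s,t)=U(s)V(t)-V(s)U(t),\qquad s,t\in\bR .
\end{equation}
The pair $(U,V)$ may be replaced by any rotation of it.
\end{lemma}
\begin{proof}
In the complexification of $\cN_\cX$, let $e=e_1+ie_2$ be a unit vector orthogonal to the functions that vanish at $i$. The subspaces of functions vanishing at $i$ and at $-i$ have the kernels $R(s,t)-e(s)\overline{e(t)}$ and $R(s,t)-\overline{e(s)}e(t)$ on $\bR$. Multiplication by $(z+i)/(z-i)$ maps the first isometrically onto the second. Therefore
$$
(s-i)(t+i)\bigl(R(s,t)-\overline{e(s)}e(t)\bigr)=(s+i)(t-i)\bigl(R(s,t)-e(s)\overline{e(t)}\bigr).
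$$
This is (\ref{cd}), because $U+iV=(z+i)e$. Multiplying $e$ by a unimodular constant rotates $(U,V)$.
\end{proof}

\begin{lemma}\label{small}
Let $0<\delta\le1/2$, $L\delta^2\le1/2$ and $n\ge L+C_0\log(L+2)\log(1/\delta)$. Then every critical point $\cX\in\Sigma_n$ satisfies $\lambda(\cX)\le9(1+L)^3\delta^{1/4}$.
\end{lemma}
\begin{proof}
For a ratio $\sigma=v_0+\sum v_j\alpha_j$, equations (\ref{critical}) and Lemma \ref{boundary} give $\nu(\sigma^2)=\sum_{j\ge1}v_j^2\nu(\alpha_j^2)\ge0$. That is,
\begin{equation}\label{extremal}
\int_\Omega\|\sigma R_t\|^2dt\le\int_\Omega\sigma(t)^2\phi_\cX^2(t)\,dt .
\end{equation}
Take $\cY\in\bR^m$ from Lemma \ref{comparison}, so that $m<n$, and put
$$
\sigma:=z^{n-m}\omega_\cY/\omega_\cX,\qquad u:=\sigma U/z,\qquad v:=\sigma V/z .
$$
Both $\sigma$ and $\sigma/z$ are ratios whose numerators are divisible by $\omega_\cY$. Hence $u,v\in\cN_\cY$. Neither is zero, by (\ref{cd}). After a rotation we may assume that $\int_Duv=0$.

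By (\ref{cd}), $\phi_\cX^2=U'V-V'U$. Lemma \ref{comparison} and (\ref{pw}) therefore give, for $t\in\Omega$,
$$
\sigma(t)^2\phi_\cX^2(t)=t^2\bigl(u'(t)v(t)-v'(t)u(t)\bigr)\le L^2\delta\|u\|\|v\| .
$$
So the right side of (\ref{extremal}) is at most $L^3\delta\|u\|\|v\|$. For $s\in D$ and $t\in\Omega$ we have $|s-t|\le2|s|$. By (\ref{cd}) and (\ref{outside}), the left side is at least
\begin{align*}
\frac14\int_\Omega\int_D\bigl(u(s)V(t)-v(s)U(t)\bigr)^2ds\,dt&=\frac14\bigl(\|u\|_D^2\|V\|_\Omega^2+\|v\|_D^2\|U\|_\Omega^2\bigr)\\
&\ge\frac14\|u\|\|v\|\|U\|_\Omega\|V\|_\Omega .
\end{align*}
The unknown factor $\|u\|\|v\|$ cancels, and $\|U\|_\Omega\|V\|_\Omega\le4L^3\delta$.

Thus $(s-t)R(s,t)$ has norm at most $8L^3\delta$ in $L^2(\Omega^2)$. We use this where $|s-t|>\delta^{1/2}$, and $|R|\le1$ elsewhere:
$$
\int_\Omega\int_\Omega R(s,t)^2ds\,dt\le64L^6\delta+2L\delta^{1/2}\le66(1+L)^6\delta^{1/2}.
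$$
Now $\lambda(\cX)$ is the norm of the integral operator with kernel $R$ on $L^2(\Omega)$. It is bounded by the Hilbert-Schmidt norm, which we have just estimated.
\end{proof}

A small value of $\lambda(\cX)$ gives the positivity that the sinc kernel itself lacks. Put
$$
\lambda_0:=2^{-30}(1+L)^{-12}.
$$

\begin{lemma}\label{positive}
Let $\cX\in\Omega^n$ and $\lambda(\cX)\le\lambda_0$. For all nonzero $f\in\cN_\cX$, all $x,y\in\Omega$ and all $i,j$,
\begin{equation}\label{form}
\int_\bR f(t)^2\,\frac{(t-x)(t-y)}{(t-x_i)(t-x_j)}\,dt>0 .
\end{equation}
Moreover, $k_\cZ>0$ on $\Omega\times\Omega$ if $\cZ$ is $\cX$, or $\cX$ with one point removed, or $\cX$ with one point repeated.
\end{lemma}
\begin{proof}
Let $\|f\|=1$, and let $D'$ be the set of real points at distance at least $1/8$ from $\Omega$. Since $|f|\le1$,
\begin{equation}\label{mass}
\int_{D'}f^2\ge1-\lambda_0-\tfrac14\ge\tfrac12 .
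\end{equation}
The fraction in (\ref{form}) is positive on $D$ and at least $(1+8L)^{-2}$ on $D'$. So $D$ contributes at least $\frac12(1+8L)^{-2}$. Next, $|f\alpha_j|\le\pi/\sqrt3$ by (\ref{pw}). Splitting $\Omega$ at $|t-x_j|=\lambda_0^{1/3}$ gives
$$
\|f\alpha_j\|_\Omega^2\le(2\pi^2/3+1)\lambda_0^{1/3}\le8\lambda_0^{1/3}.
$$
So the contribution of $\Omega$ has modulus at most $8L^2\lambda_0^{1/3}<\frac12(1+8L)^{-2}$. This proves (\ref{form}).

Let $\cZ$ have $m$ points, and choose $j$ so that $\omega_\cX$ divides $(z-x_j)\omega_\cZ$. Suppose that $k_\cZ(x,y)=0$ for some $x,y\in\Omega$, and put $h:=k_\cZ(\cdot,y)/(z-x)$. The function $(z-y)h\in\cH^{(m)}$ vanishes at $y$, so it is orthogonal to $k_\cZ(\cdot,y)$:
$$
\int_\bR\omega_\cZ(t)^2h(t)^2(t-x)(t-y)\,dt=0 .
$$
This contradicts (\ref{form}) for $f=(z-x_j)\omega_\cZ h$ and $i=j$. Hence $k_\cZ$ has no zero on $\Omega\times\Omega$. It is positive on the diagonal, and so everywhere on $\Omega\times\Omega$.
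\end{proof}

\begin{lemma}\label{dominant}
Let $\cX\in\Sigma_n$ be a critical point with $\lambda(\cX)\le\lambda_0$. Then the Hessian $H$ at $\cX$ has negative off-diagonal entries and positive row sums. In particular it is positive definite.
\end{lemma}
\begin{proof}
Write $\omega=\omega_\cX$, $k=k_\cX$ and $A_j=A_{\alpha_j}$. Let $\ell_j\in\cS_\cX$ satisfy $\ell_j(x_i)=\delta_{ij}$, and let $r_j\in\cN_\cX$ represent the functional $f\mapsto f'(x_j)$ on $\cN_\cX$. The function $\ell_j$ lies in $\cN_{\cX\setminus x_j}$ and is orthogonal to $\cN_\cX$. So it is a multiple of the kernel of $\cN_{\cX\setminus x_j}$ at $x_j$. Thus
\begin{equation}\label{lr}
\ell_j(t)=\frac{\omega(t)c_j(t)}{\omega'(x_j)(t-x_j)},\qquad r_j(t)=\omega'(x_j)\omega(t)k(t,x_j),
\end{equation}
where $c_j(t):=k_{\cX\setminus x_j}(t,x_j)/k_{\cX\setminus x_j}(x_j,x_j)$. By Lemma \ref{positive}, $c_j>0$ on $\Omega$.

Since $\gamma$ is carried by $\bR$, the vector $A_jf$ is the orthogonal projection of $\alpha_jf$ onto $\cN_\cX$. Hence $A_jf=\alpha_jf-f'(x_j)\ell_j$. Evaluate this at $t$, and differentiate it at $x_i$. As $A_j$ is self-adjoint, we get
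\begin{equation}\label{action}
A_jR_t=\alpha_j(t)R_t-\ell_j(t)r_j,\qquad A_jr_i=\frac{r_i}{x_i-x_j}-\ell_j'(x_i)r_j\quad(i\ne j).
\end{equation}
The first identity and (\ref{expansion}) give
\begin{equation}\label{pointwise}
\frac{\partial}{\partial x_j}\phi_\cX^2(t)=-2\ell_j(t)r_j(t).
\end{equation}
Put $\Lambda_{ij}:=\int_\Omega\ell_ir_j$. Then $\Lambda_{ii}=0$, because $\cX$ is critical. By (\ref{hessian}) and (\ref{action}),
\begin{align*}
\tfrac12v^THv&=\nu(\sigma^2)+4\int_\Omega\bigl(A_\sigma R_t-\sigma(t)R_t,A_\sigma R_t\bigr)dt\\
&=\nu(\sigma^2)-4\sum_{i,j}v_iv_j\int_\Omega\ell_i(t)(A_jr_i)(t)\,dt .
\end{align*}
By (\ref{critical}), the form $\nu(\sigma^2)$ is diagonal in $v$. The second identity in (\ref{action}) now gives
\begin{equation}\label{offdiag}
H_{ij}=4\bigl(\ell_j'(x_i)\Lambda_{ij}+\ell_i'(x_j)\Lambda_{ji}\bigr),\qquad i\ne j .
\end{equation}
Let $\cZ$ be $\cX$ with $x_i$ repeated. The functions of $\cH^{(n)}$ that vanish at $x_i$ form the space $(z-x_i)\cH^{(n+1)}$. Computing the kernel of this space in two ways yields
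$$
k(t,x_j)-\frac{k(x_i,x_j)}{k(x_i,x_i)}k(t,x_i)=(t-x_i)(x_j-x_i)k_\cZ(t,x_j).
$$
We insert (\ref{lr}) in $\Lambda_{ij}$ and subtract the corresponding multiple of $\Lambda_{ii}=0$. This gives
$$
\ell_j'(x_i)\Lambda_{ij}=-c_j(x_i)\int_\Omega\omega(t)^2c_i(t)k_\cZ(t,x_j)\,dt,
$$
which is negative by Lemma \ref{positive}. So $H_{ij}<0$ by (\ref{offdiag}).

Translating all the points translates $\phi_\cX$. Hence $\sum_i\partial_i\cE(\cX)=\phi_\cX^2(a)-\phi_\cX^2(b)$ for every $\cX$. By (\ref{pointwise}),
$$
\sum_{i=1}^nH_{ij}=2\ell_j(b)r_j(b)-2\ell_j(a)r_j(a).
$$
This is positive, since $\ell_j(t)r_j(t)=\omega(t)^2c_j(t)k(t,x_j)/(t-x_j)$. Thus $H$ is symmetric and strictly diagonally dominant with a positive diagonal.
\end{proof}

Combining these lemmas gives the main result.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For the sinc kernel and the Lebesgue measure on an interval of length $L$, the function $\cE$ is unimodal whenever
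$$
n\ge L+C\log^2(L+2).
$$
\end{thm}
\begin{proof}
Take $\delta=2^{-136}(1+L)^{-60}$. Then $\log(1/\delta)=O(\log(L+2))$, so Lemma \ref{small} applies if $C$ is large enough. It gives $\lambda(\cX)\le\lambda_0$ at every critical point in $\Sigma_n$. Lemmas \ref{boundary} and \ref{dominant} now verify the conditions of Theorem \ref{criterion}.
\end{proof}

Under this hypothesis, the $n$ equations $\int_\Omega\ell_jr_j=0$ are necessary and sufficient for $\cX\in\Sigma_n$ to be globally optimal. By uniqueness, the optimal points are symmetric about the midpoint of $\Omega$.

\section{General measures and the Gaussian kernel}

With more points we can treat arbitrary measures, including discrete ones, and the Gaussian kernel. Here $\cH$ is $\cB$ or $\cF$.

\begin{lemma}\label{division}
There is an absolute constant $C$ with the following property. Let $n\ge C(1+L)$ if $\cH=\cB$, and $n\ge C(1+L^2)$ if $\cH=\cF$. Then $\|\alpha_jf\|\le\|f\|/(10L)$ for all $\cX\in\Omega^n$, all $f\in\cN_\cX$ and all $j$.
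\end{lemma}
\begin{proof}
Let $g=\alpha_jf$ have norm $1$. On the circle $|z|=32L$ we have $|g|\le G$, where $G=e^{32\pi L}$ in $\cB$ and $G=e^{1024L^2}$ in $\cF$. Apply the maximum principle to $g/\prod_{i\ne j}(z-x_i)$. Since $|x_i|\le L/2$, it gives $|g|\le2^{1-n}G$ on the disk $|z|\le15L$. The $\gamma$-measure of this disk is $30L$ for $\cB$, and at most $1$ for $\cF$. For large $C$, the integral of $|g|^2$ over the disk is therefore at most $1/2$. Hence $\|f\|^2=\|(z-x_j)g\|^2\ge(14.5L)^2/2\ge100L^2$.
\end{proof}

\begin{thm}\label{general}
There is an absolute constant $C$ with the following property. Let $\mu$ be a finite positive Borel measure on an interval of length $L$, with more than $n$ points in its support. Then $\cE$ is unimodal for the sinc kernel if $n\ge C(1+L)$, and for the Gaussian kernel if $n\ge C(1+L^2)$.
\end{thm}
\begin{proof}
Put $\eta:=1/(10L)$. The condition on the support gives $\cE(\cX)>0$. Write
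$$
\langle\tau\rangle:=\cE(\cX)^{-1}\int_\Omega\tau\phi_\cX^2\,d\mu .
$$
By (\ref{nu}), Lemma \ref{division} and the Cauchy-Schwarz inequality, for $\cX\in\Omega^n$ and all $i,j$,
\begin{equation}\label{close}
\Bigl|\frac{\nu(\alpha_j)}{\cE(\cX)}-\langle\alpha_j\rangle\Bigr|\le\eta,\qquad \Bigl|\frac{\nu(\alpha_i\alpha_j)}{\cE(\cX)}-\langle\alpha_i\alpha_j\rangle\Bigr|\le\eta^2 .
\end{equation}
We have $d_j:=\langle\alpha_j^2\rangle\ge L^{-2}$. Also $\langle\alpha_j\rangle\ge1/L$ if $x_j=a$, and $\langle\alpha_j\rangle\le-1/L$ if $x_j=b$. This proves conditions (i) and (ii) of Theorem \ref{criterion}.

Let $\cX\in\Sigma_n$ be critical. By (\ref{critical}) and (\ref{close}), $|\langle\alpha_j\rangle|\le\eta$, and $|\langle\alpha_i\alpha_j\rangle|\le\eta^2$ for $i\ne j$. Put $S:=\sum1/d_j$ and $\sigma_0:=\sum\alpha_j/d_j$. Since $\langle t\alpha_j\rangle=1+x_j\langle\alpha_j\rangle\ge0.95$,
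$$
(0.95S)^2\le\langle t\sigma_0\rangle^2\le\frac{L^2}4\langle\sigma_0^2\rangle\le\frac{L^2}4(S+\eta^2S^2).
$$
Hence $\eta^2S\le1/360$.

Now let $\sigma=\sum v_j\alpha_j$ with $\sum d_jv_j^2=1$. Then $\eta\sum|v_j|\le\eta\sqrt S\le1/18$. Consequently
$$
\langle\sigma^2\rangle\ge1-18^{-2}>0.99^2,\qquad \|A_\sigma R_t\|\le\|\sigma R_t\|\le\phi_\cX(t)/18 .
$$
By (\ref{hessian}) and Minkowski's inequality,
$$
\tfrac12v^THv\ge\bigl((0.99-1/9)^2-18^{-2}\bigr)\cE(\cX)>0 .
$$
This proves condition (iii).
\end{proof}

\section{The maximum norm}

We return to $\cB$. The number $M(\cX):=\max_\Omega\phi_\cX$ is the exact worst-case reconstruction error in $C(\Omega)$ over the unit ball \cite[Section 2]{WZ}. Put $x_0:=a$ and $x_{n+1}:=b$. We say that $\cX\in\overline\Sigma_n$ {\it equioscillates} if $\phi_\cX$ attains $M(\cX)$ on each interval $[x_k,x_{k+1}]$, $0\le k\le n$. This forces $\cX\in\Sigma_n$.

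The next theorem parallels the characterization of optimal nodes for polynomial interpolation \cite{dBP,Ki}. The device of widening a low gap in Step 2 is standard in such problems; see \cite{FNR}.

\begin{thm}\label{uniform}
There is an absolute constant $C$ with the following property. For the sinc kernel and $n\ge L+C\log^2(L+2)$, the function $M$ has exactly one minimizer on $\overline\Sigma_n$. It is the only configuration that equioscillates.
\end{thm}
\begin{proof}
Put $M_0:=2^{-36}(1+L)^{-11}$, and define $\delta$ by $54(1+L)^3\delta^{1/4}=M_0^3$. Take $C$ so large that Theorem \ref{main} applies and Lemma \ref{small} applies with this $\delta$. If $M(\cX)\le M_0$, then $\lambda(\cX)\le LM_0^2\le\lambda_0$, so (\ref{form}) and (\ref{mass}) hold.

Suppose that $\cX$ equioscillates. Choose points $t_0<x_1<t_1<\dots<x_n<t_n$ of $\Omega$ with $\phi_\cX(t_k)=M(\cX)$, and set
$$
p:=\prod_{k=0}^n(z-t_k),\qquad \theta_k:=\frac{p}{(z-t_k)\omega_\cX},\qquad w_k:=\frac{\omega_\cX(t_k)}{p'(t_k)} .
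$$
By interlacing, $w_k>0$, and $\theta_k(t)\ge d/(d+L)$ at real points $t$ of distance $d>0$ from $\Omega$. Lagrange interpolation gives, for every ratio $\sigma$,
\begin{equation}\label{lagrange}
\sigma=\sum_{k=0}^n\sigma(t_k)w_k\theta_k .
\end{equation}
In particular $\sum w_k\theta_k=1$, so $|\sigma|\le\max_k|\sigma(t_k)|$ on $D$.

{\it Step 1: if $\cX$ is a minimizer or equioscillates, then $M(\cX)\le M_0$.}
A unit vector $f\in\cN_\cX$ has $|f'|\le2$ and vanishes somewhere in $\Omega$. Integrating $f^2$ from a maximum point of $|f|$ on $\Omega$ toward that zero gives $M(\cX)^3\le6\lambda(\cX)$. So the configuration of Theorem \ref{main} has $M\le M_0$, by Lemma \ref{small}. The same then holds for every minimizer of $M$.

If $\cX$ equioscillates, take $\cY$ from Lemma \ref{comparison}. Let $\sigma$ be a multiple of $\omega_\cY/\omega_\cX$ with $\max_k|\sigma(t_k)|=|\sigma(t_i)|=1$. The function $g:=\sigma R_{t_i}/M(\cX)$ lies in $\cN_\cY$, and $\|g\|_D\le1$. By (\ref{outside}), $M(\cX)=|g(t_i)|\le\sqrt2\,\delta\le M_0$.

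{\it Step 2: every minimizer equioscillates.}
Suppose that $\cX$ is a minimizer and $\phi_\cX<M(\cX)$ on $[x_k,x_{k+1}]$. The function
$$
\sigma(t):=\frac{(t-a)(t-b)}{(t-x_k)(t-x_{k+1})}
$$
is a ratio, after a cancellation if $k=0$ or $k=n$. For $\varepsilon>0$, the quadratic $(t-x_k)(t-x_{k+1})+\varepsilon(t-a)(t-b)$ is positive on $D$ and nonpositive at $x_k$. So $(1+\varepsilon\sigma)\omega_\cX$ has all its $n$ zeros in $\Omega$.

At each $t\in\Omega$ with $\phi_\cX(t)=M(\cX)$ we have $\sigma(t)\le0$. Also $(A_\sigma R_t,R_t)>0$ there, by (\ref{form}). For $k=0$ we use here $\sigma=(t-b)(t-x_1)\alpha_1^2$, and similarly for $k=n$. Thus the first-order term in (\ref{expansion}) is negative at every maximum point. By compactness, $M$ decreases for small $\varepsilon$, a contradiction.

{\it Step 3: if $\cX$ equioscillates and $\cZ\in\overline\Sigma_n$ differs from $\cX$, then $M(\cZ)>M(\cX)$.}
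Write $M=M(\cX)$. Let $M'$ be the supremum of $|f'|$ over $\Omega$ and over unit vectors $f\in\cN_\cX$. Put $h:=\min(L/4,M^{1/3})$. The one-sided three-point difference formula with step $\pm h$, together with (\ref{pw}), gives
$$
M'\le4M/h+4h^2\le8M/h .
$$
The mean value theorem gives $|t_k-x_j|\ge M/M'$, and $|f\alpha_j|\le M'$ on $\Omega$ for unit vectors $f\in\cN_\cX$.

By interlacing, $\beta_j:=-p(x_j)/\omega_\cX'(x_j)>0$. Expanding $\omega_\cX/p=\sum w_k/(z-t_k)$ and its reciprocal at infinity shows that $\sum\beta_j$ is the variance of the probability distribution with masses $w_k$ at $t_k$. So $\sum\beta_j\le L^2/4$. Since $\theta_k=1+\sum_j\beta_j\alpha_j/(t_k-x_j)$, every unit vector $f\in\cN_\cX$ satisfies
$$
|f\theta_k|\le M+\frac{L^2(M')^2}{4M}\le257(1+L)^2M^{1/3}\quad\mbox{on }\Omega .
$$
By (\ref{mass}) and Step 1, for all $k$ and $l$,
\begin{equation}\label{products}
\int_\bR f^2\theta_k\theta_l\ge\frac1{2(1+8L)^2}-257^2L(1+L)^4M_0^{2/3}>0 .
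\end{equation}
Let $\sigma$ be a multiple of $\omega_\cZ/\omega_\cX$ with $\max_k|\sigma(t_k)|=|\sigma(t_i)|=1$. By (\ref{lagrange}),
$$
1-\sigma^2=\sum_{k,l}(1-\sigma(t_k))(1+\sigma(t_l))w_kw_l\,\theta_k\theta_l .
$$
The coefficients are nonnegative. They are not all zero, as $\sigma$ is not constant. For $f=R_{t_i}/M$, inequality (\ref{products}) now gives $\|\sigma f\|<1$. Since $\sigma f\in\cN_\cZ$ and $|(\sigma f)(t_i)|=M$, we conclude that $\phi_\cZ(t_i)>M$.

A minimizer exists by continuity, so Steps 2 and 3 prove the theorem.
\end{proof}

\section{Appendix: proof of Lemma \ref{comparison}}

We combine the integers near $\Omega$ with the zeros of a rational function of Newman's type \cite{Ne}. Put $N:=L/2+1$, $J:=\lceil\log_2(L+1)\rceil$, $r:=\lceil\log_3(1/\delta)\rceil$, and
$$
\zeta(t):=\frac{N+t}{N-t},\qquad \psi(t):=\prod_{j=-J}^J\frac{\zeta(t)-2^j}{\zeta(t)+2^j}.
$$
For $t\in\Omega$ we have $2^{-J}\le\zeta(t)\le2^J$. Every factor then has modulus at most $1$, and one of them has modulus at most $1/3$. So $|\psi|\le1/3$ on $\Omega$. For real $|t|>N$ we have $\zeta(t)<0$, so $|1/\psi(t)|\le1$ for $|t|\ge N$. The rational function $1/\psi$ is bounded at infinity, and its poles are $2J+1$ simple poles in $(-N,N)$.

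Let $\cY$ consist of the integers in $(-N,N)$ together with $r$ copies of each of these poles. It has $m\le L+3+r(2J+1)$ points, which is less than $L+C_0\log(L+2)\log(1/\delta)$ for a suitable $C_0$.

If $g\in\cN_\cY$, then $g_1:=g\psi^{-r}$ belongs to $\cB$ and vanishes at the integers in $(-N,N)$. At all other integers $|g_1|\le|g|$. By (\ref{pw}), $\|g_1\|\le\|g\|$. Therefore, for $t\in\Omega$,
$$
|g(t)|\le3^{-r}|g_1(t)|\le\delta\|g\|,
$$
which proves the lemma.

\end{document}
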